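\documentclass[conference]{IEEEtran}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Quadratic Bound for the Russian Cards Problem with Any Number of Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that no public announcement protocol, deterministic or not and of whatever length, solves the Russian Cards Problem (RCP) when the two communicating players hold $a,b\geq 2$ cards and the adversary holds the remaining $c\geq(a-1)(b-1)$. If the pack has more than $2ab$ cards, every protocol has an execution at the end of which the adversary knows every value that the two players have in common, so they cannot guarantee even one secret bit. This second threshold is exact for $a=1$. Secrecy is required in every execution, but only in the weak sense that the adversary is not certain. We also show that a deterministic solution with $k$ cards for each player and $l$ for the adversary requires $l\ln(2+l/k)\leq k^{2}$. Hence the two announcement bound of Cyriac and Murali Krishnan holds for deterministic protocols of every length.
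\vspace{0.5cm}

\textbf{Key words:} Russian cards problem, Dynamic Epistemic Logic, Secret key exchange, Lower bound.
\end{abstract}

\section{Introduction}

In the Russian cards problem (RCP), a pack of $n=a+b+c$ cards is dealt to Anne, Bill and Cath, who receive $a$, $b$ and $c$ cards. Anne and Bill must learn each other's hands through public announcements. Cath hears everything, and must not learn the owner of any card outside her own hand.

The problem is a model of communication that is secure against unlimited computing power \cite{dit,fpr,fw96}. The deal is the only resource of Anne and Bill, and the basic question is how large an adversary it lets them defeat.

Cyriac and Murali Krishnan \cite{ck} considered $a=b=k$ and $c=l$. They showed that two announcements do not suffice when $k\geq2$ and $l\geq 2k^{2}/\ln k$, and asked for bounds in general. Albert et al.\ \cite{albert} showed that Anne cannot safely inform Bill in one announcement once $c\geq a-1$. Such bounds say nothing about longer protocols, which are known to be more powerful \cite{three,colour}. We know of no published bound on $c$, for general $a$ and $b$, that excludes solutions of every length. Here we prove the following, for protocols of any length.
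\begin{enumerate}
\item If $a,b\geq2$ and $n>ab$, the RCP has no solution, deterministic or not. For $a=b=k\geq 2$ the condition is $l\geq(k-1)^{2}$ (Theorem~\ref{main}).
\item For $a=b=k$, a deterministic solution requires $l\leq(1+o(1))k^{2}/\ln k$ (Theorem~\ref{det}).
\item If $n>2ab$, Anne and Bill cannot guarantee any shared secret, even if they are willing to give away cards to obtain it. This threshold is exact for $a=1$ (Theorem~\ref{secret}).
\end{enumerate}

The closest earlier result concerns \emph{perfectly} secret keys. Fischer, Paterson and Rackoff \cite{fpr} and Fischer and Wright \cite{fw96} bound the number of values of such a key by the reciprocal of the probability that two independently drawn hands are disjoint. We borrow from them the idea of considering hands that overlap. Their bound, however, needs Cath's alternatives to be equally likely. In the RCP an alternative need only be possible, and a protocol may give it an arbitrarily small probability. We therefore use a geometric argument. It follows faces of the two polytopes spanned by the hands that remain possible, and selects these faces by points of least Euclidean norm.

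Sections II to IV recall the problem and its model in Dynamic Epistemic Logic. Section V proves the main bound and Section VI the deterministic one. Section VII treats arbitrary secrets and larger teams.

\section{Russian Cards Problem (RCP)}

We write RCP($a,b;c$) for the problem with hand sizes $a,b\geq1$ and $c\geq0$. As in \cite{ck}, RCP($k;l$) stands for RCP($k,k;l$). The original puzzle \cite{dit} is RCP($3;1$). The pack, the hand sizes and the protocol are known to all three players, and Anne and Bill share no secret beforehand. A solution must work for every deal and for every choice that the protocol leaves to the players.

Two announcements suffice when $c=1$ and $a,b>2$ \cite{additive}, and for various sizes that come from designs and finite geometries \cite{albert,geometric,swanson}. RCP($4;2$) can be solved with three announcements but not with two \cite{three}. A protocol of four announcements solves some cases with $c>a$ and $b$ large \cite{colour}. Deterministic protocols are studied in \cite{rajsbaum}, and the weaker goal of keeping some secret from Cath in \cite{local,best}.

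\section{Dynamic Epistemic Logic (DEL)}

We need only a small part of DEL; see \cite{delbook} for a full account.

A \textit{Kripke model} $M=(W,R,V)$ has a set $W$ of states, an equivalence relation $R(i)$ on $W$ for each player $i$, and a valuation $V$ listing the basic propositions true in each state. Formulas are built from basic propositions with $\neg$, $\wedge$ and the operators $K_{i}$. The formula $K_{i}\phi$, read ``$i$ knows $\phi$'', holds in a state when $\phi$ holds in all states $R(i)$-equivalent to it.

A \textit{public announcement} deletes the states in which its precondition fails, and restricts $R$ and $V$ to the others. Since the protocol is known to everyone, the precondition of an announcement is that the protocol permits the speaker to make it.

\section{Problem Modeling}

Let $U=\{1,\dots,n\}$ be the pack. A \textit{deal} is a pair $(A,B)$ of disjoint subsets of $U$ with $|A|=a$ and $|B|=b$. Anne holds $A$, Bill holds $B$ and Cath holds the rest. The states of the initial Kripke model are the deals, and the basic propositions say who holds which card. Two deals $(A,B)$ and $(A',B')$ are equivalent
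\begin{itemize}
\item for Anne if $A=A'$,
\item for Bill if $B=B'$,
\item for Cath if $A\cup B=A'\cup B'$.
\end{itemize}

Our notion of protocol follows \cite{colour}, with no bound on the length. A \textit{protocol} has a nonempty set of \textit{histories}. These are finite sequences of announcements, and every prefix of a history is a history. A history with no proper extension is \textit{final}. Every other history $h$ has a speaker, Anne or Bill. For each hand $X$ of the speaker, the protocol gives a set $\pi(X,h)$ of \textit{permitted} announcements $\alpha$, each leading to a history $h\alpha$. The protocol is \textit{deterministic} if no set $\pi(X,h)$ has more than one element.

An \textit{execution} $(A,B,h)$ consists of a deal and a history in which each announcement is permitted for its speaker's hand. It is \textit{complete} if $h$ is final. Our only termination assumption is that every execution can be extended to a complete execution with the same deal.

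Announcements are arbitrary symbols. Statements about what the speaker knows are covered, since this knowledge is determined by the hand and the history. Private coins are covered as well: permit $\alpha$ when some outcome of the speaker's coins produces her earlier announcements and then $\alpha$.

The Kripke model $M_{h}$ after the history $h$ has the states
\[ W_{h}=\{(A,B) : (A,B,h)\mbox{ is an execution}\}. \]
The states that Cath cannot tell from $(A,B)\in W_{h}$ form the set
\[ Q_{h}(A,B)=\{(A',B')\in W_{h} : A'\cup B'=A\cup B\}. \]
A protocol is \textit{informative} if, for every final $h$, distinct states of $W_{h}$ differ both in Anne's hand and in Bill's hand. It is \textit{safe} if, for every complete execution $(A,B,h)$, each card of $A\cup B$ is Anne's in some state of $Q_{h}(A,B)$ and Bill's in another. A \textit{solution} is a protocol that is informative and safe.

Let $\cA_{h}$ be the family of $a$-subsets of $U$ for which all of Anne's announcements in $h$ are permitted. Define $\cB_{h}$ in the same way for Bill. The next lemma is the usual rectangle property of protocols \cite{kn}.

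\begin{lemma}\label{rect}
For every history $h$,
\[ W_{h}=\{(A,B)\in\cA_{h}\times\cB_{h} : A\cap B=\emptyset\}. \]
If Anne speaks at $h$, then $\cA_{h\alpha}\subseteq\cA_{h}$ and $\cB_{h\alpha}=\cB_{h}$. The symmetric statement holds if Bill speaks.
\end{lemma}
\begin{IEEEproof}
Once the history is fixed, each announcement imposes a condition on its speaker's hand alone.
\end{IEEEproof}

\section{Lower Bound for RCP}

Fix a protocol and put
\[ \lambda=\frac{ab}{n}. \]
We identify a set of cards with its indicator vector in $\mathbb{R}^{U}$, so that $\ip{A}{B}=|A\cap B|$. For a nonempty family $\cX$ of hands, $\conv\cX$ denotes its convex hull. For $w\in\mathbb{R}^{U}$, let $\cX^{w}$ consist of the members $X$ of $\cX$ that minimize $\ip{w}{X}$.

We look for a part of the Kripke model that contains all of Cath's alternatives to its own states, and in which hands rarely overlap. A pair of nonempty families $\cX\subseteq\cA_{h}$, $\cY\subseteq\cB_{h}$ is \textit{closed at $h$} if
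\[ Q_{h}(A,B)\subseteq\cX\times\cY \]
for every deal $(A,B)\in\cX\times\cY$. The pair is a \textit{trap at $h$} if it is closed at $h$ and satisfies both of the following conditions.
\begin{itemize}
\item[(I)] Some $q\in\conv\cY$ has $\ip{A}{q}\leq\lambda$ for all $A\in\cX$.
\item[(II)] Some $p\in\conv\cX$ has $\ip{p}{B}\leq\lambda$ for all $B\in\cY$.
\end{itemize}
The \textit{size} of a pair is $|\cX|+|\cY|$.

An announcement by Anne shrinks $\cX$. This preserves (I) but may destroy (II). The next three lemmas show that (II) can be restored with no increase in $\lambda$, which is why the length of the protocol will not matter.

\begin{lemma}\label{face}
If $(\cX,\cY)$ is closed at $h$, then so is $(\cX^{w},\cY^{w})$ for every $w\in\mathbb{R}^{U}$.
\end{lemma}
\begin{IEEEproof}
Let $(A,B)$ be a deal in $\cX^{w}\times\cY^{w}$ and let $(A',B')\in Q_{h}(A,B)$. Then $A'\in\cX$ and $B'\in\cY$, so
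\[ \ip{w}{A'}\geq\ip{w}{A},\qquad \ip{w}{B'}\geq\ip{w}{B}. \]
Both deals partition the same set of cards, so $A'+B'=A+B$ as vectors. Both inequalities are therefore equalities, which gives $A'\in\cX^{w}$ and $B'\in\cY^{w}$.
\end{IEEEproof}

Lemma~\ref{face} uses the same $w$ for both players. To obtain (II) we want to take $w=p$, so we need a point $p$ that survives its own restriction. The standard optimality condition for the nearest point of a polytope \cite{wolfe} provides one.

\begin{lemma}\label{norm}
If $p$ is the point of least Euclidean norm in $\conv\cX$, then $p\in\conv\cX^{p}$.
\end{lemma}
\begin{IEEEproof}
Let $X\in\cX$. On $[0,1]$ the function $t\mapsto\|p+t(X-p)\|^{2}$ is least at $t=0$. Its derivative there is nonnegative, so $\ip{p}{X}\geq\|p\|^{2}$.

Write $p=\sum_{X\in\cX}\mu_{X}X$ as a convex combination. Then $\sum_{X}\mu_{X}\ip{p}{X}=\|p\|^{2}$. Hence every $X$ with $\mu_{X}>0$ has $\ip{p}{X}=\|p\|^{2}$ and belongs to $\cX^{p}$.
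\end{IEEEproof}

\begin{lemma}\label{repair}
Let $(\cX_{0},\cY_{0})$ be closed at $h$ and satisfy at least one of (I) and (II). Then there is a trap $(\cX,\cY)$ at $h$ with $\cX\subseteq\cX_{0}$ and $\cY\subseteq\cY_{0}$.
\end{lemma}
\begin{IEEEproof}
Consider the pairs of subfamilies of $\cX_{0}$ and $\cY_{0}$ that are closed at $h$ and satisfy at least one of the two conditions. Let $(\cX,\cY)$ be one of least size. By symmetry we may assume that it satisfies (I), with the point $q$.

Let $p$ be the point of least norm in $\conv\cX$. Since $p$ is an average of members of $\cX$, condition (I) gives $\ip{p}{q}\leq\lambda$. Since $q$ is an average of members of $\cY$, every $B\in\cY^{p}$ satisfies
\[ \ip{p}{B}=\min_{Y\in\cY}\ip{p}{Y}\leq\ip{p}{q}\leq\lambda. \]
By Lemma~\ref{norm}, $p\in\conv\cX^{p}$. Thus $(\cX^{p},\cY^{p})$ satisfies (II), and it is closed at $h$ by Lemma~\ref{face}. By minimality it equals $(\cX,\cY)$, which therefore satisfies both conditions.
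\end{IEEEproof}

We can now carry a trap to the end of the protocol.

\begin{lemma}\label{final}
If $n>ab$, there are a complete execution $(A,B,h)$ and a trap $(\cX,\cY)$ at $h$ with $A\in\cX$ and $B\in\cY$.
\end{lemma}
\begin{IEEEproof}
At the empty history, the families of all $a$-sets and all $b$-sets form a closed pair. The average of all $b$-sets is $q=(b/n,\dots,b/n)$, and $\ip{A}{q}=\lambda$ for every $a$-set $A$. By Lemma~\ref{repair} there is a trap at the empty history.

Among all traps at all histories, choose one of least size, say $(\cX,\cY)$ at $h_{0}$. Pick $A\in\cX$. By (I), some weighted average of the integers $|A\cap Y|$, $Y\in\cY$, is at most $\lambda<1$. So some $B\in\cY$ is disjoint from $A$. By Lemma~\ref{rect}, $(A,B,h_{0})$ is an execution. Extend it to a complete execution $(A,B,h)$.

We claim that $(\cX,\cY)$ is a trap at every history from $h_{0}$ to $h$. Suppose it is a trap at $g$, and let $g\alpha$ be the next history. Assume that Anne speaks at $g$, and put $\cX'=\cX\cap\cA_{g\alpha}$. This family contains $A$, and $\cY\subseteq\cB_{g}=\cB_{g\alpha}$.

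For a deal $(X,Y)\in\cX'\times\cY$, each state of $Q_{g\alpha}(X,Y)$ lies in $Q_{g}(X,Y)\subseteq\cX\times\cY$ and has its first hand in $\cA_{g\alpha}$. Hence $(\cX',\cY)$ is closed at $g\alpha$. It inherits (I) from $(\cX,\cY)$, so by Lemma~\ref{repair} it contains a trap at $g\alpha$. No trap is smaller than $(\cX,\cY)$, so this trap is $(\cX,\cY)$ itself. If Bill speaks at $g$, the same argument applies with (II) in place of (I).
\end{IEEEproof}

\begin{theorem}\label{main}
Consider any informative protocol.
\begin{enumerate}
\item If $n>2ab$, it has a complete execution in which Cath knows the whole deal.
\item If $n>ab$, it has a complete execution in which Cath knows at least $a-1$ of Anne's cards or at least $b-1$ of Bill's cards.
\end{enumerate}
Consequently RCP($a,b;c$) has no solution when $a,b\geq2$ and $c\geq(a-1)(b-1)$. In particular RCP($k;l$) has no solution when $k\geq2$ and $l\geq(k-1)^{2}$.
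\end{theorem}
\begin{IEEEproof}
Take $(A,B,h)$ and $(\cX,\cY)$ from Lemma~\ref{final}, and let $p$ be as in (II). Put $Q=Q_{h}(A,B)$, so that $Q\subseteq\cX\times\cY$.

Suppose that $(A_{1},B_{1})$ and $(A_{2},B_{2})$ are distinct states of $Q$, and let $d=|A_{1}\setminus A_{2}|\geq1$. The two deals have the same union, so $|A_{1}\cap B_{2}|=|A_{2}\cap B_{1}|=d$. For $X\in\cX$ consider
\[ |X\cap B_{1}|+|X\cap B_{2}|. \]
If $X$ is $A_{1}$ or $A_{2}$, this sum is $d$. Any other $X$ meets both $B_{1}$ and $B_{2}$. Indeed, if it missed $B_{i}$, then by Lemma~\ref{rect} the deals $(X,B_{i})$ and $(A_{i},B_{i})$ would be two states of $W_{h}$ with the same hand for Bill. So the sum is always at least $\min(d,2)$. As $p\in\conv\cX$, we obtain
\begin{equation}\label{dist}
\min(d,2)\leq\ip{p}{B_{1}}+\ip{p}{B_{2}}\leq2\lambda.
\end{equation}

If $n>2ab$, then $2\lambda<1$ and (\ref{dist}) is impossible. So $Q$ has only one state, which proves the first part.

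If $n>ab$, then $2\lambda<2$, and $d=1$ for any two distinct states of $Q$. In particular each state of $Q$ other than $(A,B)$ arises by exchanging one card $x\in A$ with one card $y\in B$. Regard these exchanges as the edges of a bipartite graph between $A$ and $B$. Two edges with no common end would give two states with $d=2$. Thus any two edges meet, and since there are no triangles, some card $z\in A\cup B$ lies on every edge. If $z\in A$, Anne holds $A\setminus\{z\}$ in every state of $Q$. If $z\in B$, Bill holds $B\setminus\{z\}$ in every state of $Q$. This proves the second part.

For $a,b\geq2$ either outcome violates safety. Finally, $a+b+c>ab$ is equivalent to $c\geq(a-1)(b-1)$.
\end{IEEEproof}

For example, RCP($2;1$) and RCP($3;4$) cannot be solved with any number of announcements.

\section{Lower Bound for Deterministic Protocols}

The announcements in \cite{ck} are deterministic. The bound proved there comes from counting hands after the first announcement. We show that essentially the same inequality holds for deterministic protocols of every length.

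\begin{lemma}\label{count}
If RCP($a,b;c$) has a deterministic solution, then
\begin{equation}\label{binom}
\frac{n}{a}\binom{a+c}{a}\leq\binom{n}{a}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
A pair of hands, disjoint or not, lies in $\cA_{h}\times\cB_{h}$ for at most one final $h$. Indeed, two distinct final histories continue some common prefix with different announcements, and these cannot both be permitted for one hand.

Fix a hand $B$ for Bill and a card $x\in B$. For each of the $\binom{a+c}{a}$ hands $A$ disjoint from $B$, let $(A,B,h(A))$ be the complete execution. By safety there is a hand $\sigma(A)\in\cA_{h(A)}$ that contains $x$.

The pair $(\sigma(A),B)$ lies in $\cA_{h(A)}\times\cB_{h(A)}$, so it determines $h(A)$. Since the protocol is informative, $h(A)$ and $B$ determine $A$. Hence $\sigma$ is injective. Its values lie among the $\binom{n-1}{a-1}=\frac{a}{n}\binom{n}{a}$ hands that contain $x$, and (\ref{binom}) follows.
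\end{IEEEproof}

\begin{theorem}\label{det}
If RCP($k;l$) has a deterministic solution, then
\begin{equation}\label{log}
l\,\ln\left(2+\frac{l}{k}\right)\leq k^{2}.
\end{equation}
In particular there is no deterministic solution when $k\geq2$ and $l\geq2k^{2}/\ln k$. For each $\varepsilon>0$ and all sufficiently large $k$, there is none when $l\geq(1+\varepsilon)k^{2}/\ln k$.
\end{theorem}
\begin{IEEEproof}
We may assume $l\geq1$. Lemma~\ref{count} and the estimate used in \cite[Lemma 3]{ck} give
\[ 2+\frac{l}{k}\leq\frac{\binom{2k+l}{k}}{\binom{k+l}{k}}
=\prod_{i=1}^{k}\left(1+\frac{k}{l+i}\right)\leq e^{k^{2}/l}, \]
which is (\ref{log}).

If $l\geq2k^{2}/\ln k$, then $l/k\geq2k/\ln k\geq\sqrt{k}$. The left side of (\ref{log}) then exceeds $\frac{l}{2}\ln k\geq k^{2}$. If $l\geq(1+\varepsilon)k^{2}/\ln k$, the left side is at least
\[ (1+\varepsilon)k^{2}\left(1-\frac{\ln\ln k}{\ln k}\right), \]
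which exceeds $k^{2}$ for large $k$.
\end{IEEEproof}

\section{A Generalization}

We return to protocols that need not be deterministic, and drop the requirement that the hands be exchanged. Anne and Bill now only want to agree on something that Cath does not know.

A \textit{common value} at $h$ is a function $f$ on $W_{h}$ that each of them can compute. That is, $f$ agrees on any two states with the same hand for Anne, and on any two states with the same hand for Bill. The key produced by an error-free key exchange protocol is an example.

\begin{theorem}\label{secret}
Let $n>ab$. Every protocol has a complete execution $(A,B,h)$ such that each common value at $h$ takes at most
\[ N=\left\lfloor\frac{n}{n-ab}\right\rfloor \]
values on $Q_{h}(A,B)$. If $n>2ab$, Cath therefore knows every common value in this execution. In that case, moreover,
\[ M_{h},(A,B)\models K_{\mathrm{Bill}}K_{\mathrm{Anne}}K_{\mathrm{Bill}}\phi\rightarrow K_{\mathrm{Cath}}\phi \]
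for every formula $\phi$. For $a=1$ the bound $N$ is the best possible for all $b$ and $c$.
\end{theorem}
\begin{IEEEproof}
Take $(A,B,h)$ and $(\cX,\cY)$ from Lemma~\ref{final}. The point $p$ in (II) is the mean of some probability distribution $\mu$ on $\cX$. For $Y\in\cY$ let $D(Y)$ consist of the members of $\cX$ disjoint from $Y$. Every other member meets $Y$ in at least one card, so
\begin{equation}\label{mass}
\mu(D(Y))\geq1-\ip{p}{Y}\geq1-\lambda.
\end{equation}

Suppose that a common value $f$ takes distinct values on the states $(A_{1},B_{1}),\dots,(A_{t},B_{t})$ of $Q_{h}(A,B)$. All the $B_{i}$ lie in $\cY$. If $X\in D(B_{i})\cap D(B_{j})$, then $(X,B_{i})$ and $(X,B_{j})$ are in $W_{h}$ by Lemma~\ref{rect}, and
\[ f(A_{i},B_{i})=f(X,B_{i})=f(X,B_{j})=f(A_{j},B_{j}). \]
This forces $i=j$. The families $D(B_{i})$ are thus pairwise disjoint, and (\ref{mass}) gives $t(1-\lambda)\leq1$. Hence $t\leq N$.

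Now let $n>2ab$, so that $N=1$ and $1-\lambda>1/2$. For any $(A',B')\in Q_{h}(A,B)$, inequality (\ref{mass}) gives a hand $X\in D(B)\cap D(B')$. In the sequence of states
\[ (A,B),\quad(X,B),\quad(X,B'),\quad(A',B'), \]
consecutive terms are equivalent for Bill, Anne and Bill in turn. So if $K_{\mathrm{Bill}}K_{\mathrm{Anne}}K_{\mathrm{Bill}}\phi$ holds in $(A,B)$, then $\phi$ holds throughout $Q_{h}(A,B)$.

For $a=1$ we have $N=\lfloor n/(c+1)\rfloor$, and a protocol in the style of \cite{fpr,fw96} attains the bound. Bill announces any collection of $c+1$ disjoint $N$-sets, each containing exactly one card that he does not hold. Such a collection exists because $(c+1)(N-1)\leq b$. Anne announces the set $S$ that contains her card. Her card is now a common value, being the only card of $S$ that Bill lacks. For each $x\in S$, the same announcements are permitted in the deal $(\{x\},(A\cup B)\setminus\{x\})$. So Cath is left with $N$ candidates in every execution.
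\end{IEEEproof}

The last protocol becomes informative if Bill ends by announcing Cath's hand. So the first part of Theorem~\ref{main} is also exact for $a=1$.

Finally we consider a team of $m\geq2$ players holding $a_{1},\dots,a_{m}\geq1$ cards, with Cath holding the rest of the $n$ cards. Protocols are defined as before, except that any member of the team may be the speaker. Fern\'andez-Duque and Goranko \cite{sadi} studied this problem for an adversary with no cards, and left the case in which she holds cards for future work.

\begin{theorem}\label{team}
Let $n>2a_{1}(a_{2}+\dots+a_{m})$. Every protocol after which all members of the team know the deal has a complete execution in which Cath knows the hand of the first player.
\end{theorem}
\begin{IEEEproof}
Let $\cB^{*}_{h}$ be the family of unions of pairwise disjoint hands for players $2,\dots,m$ that are consistent with their announcements in $h$. Define a two-player protocol with the same histories. Anne acts as the first player. Bill speaks for all the others, and may announce $\alpha$ at $h$ when his hand is in $\cB^{*}_{h\alpha}$.

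The families $\cB^{*}_{h}$ shrink as $h$ grows and are unchanged when Anne speaks, so $\cB_{h}=\cB^{*}_{h}$ by induction. The executions of the new protocol are therefore exactly those obtained from executions of the team by pooling the last $m-1$ hands. In particular the termination assumption holds.

Let $h$ be final. Anne's hand determines the state in $W_{h}$, because the first player knows the deal. If $(A,B)$ and $(A',B)$ are in $W_{h}$, fix one consistent division of $B$ among players $2,\dots,m$. This gives two executions of the team that the second player cannot distinguish, so $A=A'$. The new protocol is thus informative, and the first part of Theorem~\ref{main} applies.
\end{IEEEproof}

\section{Conclusion}

We have shown that for $a,b\geq2$ no number of announcements solves the Russian Cards Problem once the pack has more than $ab$ cards. Beyond $2ab$ cards no shared secret can be guaranteed. For deterministic protocols, the threshold $2k^{2}/\ln k$ of \cite{ck} is not special to two announcements.

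We have not given matching protocols for $a,b\geq2$, and the largest $l$ for which RCP($k;l$) is solvable may be well below $k^{2}$. Determining it remains open, as does the question whether the logarithm in Theorem~\ref{det} can be gained without determinism.

\begin{small}
\begin{thebibliography}{17}

\bibitem{albert}
M.~H. Albert, R.~E.~L. Aldred, M.~D. Atkinson, H.~P. van Ditmarsch, and C.~C. Handley, ``Safe communication for card players by combinatorial designs for two-step protocols,'' \emph{Australas. J. Combin.}, vol.~33, pp.~33--46, 2005.

\bibitem{local}
M.~H. Albert, A.~Cord\'on-Franco, H.~van Ditmarsch, D.~Fern\'andez-Duque, J.~J. Joosten, and F.~Soler-Toscano, ``Secure communication of local states in interpreted systems,'' in \emph{Int. Symp. on Distributed Computing and Artificial Intelligence}. Springer, 2011.

\bibitem{additive}
A.~Cord\'on-Franco, H.~van Ditmarsch, D.~Fern\'andez-Duque, J.~J. Joosten, and F.~Soler-Toscano, ``A secure additive protocol for card players,'' \emph{Australas. J. Combin.}, vol.~54, pp.~163--176, 2012.

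\bibitem{colour}
A.~Cord\'on-Franco, H.~van Ditmarsch, D.~Fern\'andez-Duque, and F.~Soler-Toscano, ``A colouring protocol for the generalized Russian cards problem,'' arXiv:1207.5216, 2012.

\bibitem{geometric}
A.~Cord\'on-Franco, H.~van Ditmarsch, D.~Fern\'andez-Duque, and F.~Soler-Toscano, ``A geometric protocol for cryptography with cards,'' arXiv:1301.4289, 2013.

\bibitem{ck}
A.~Cyriac and K.~Murali Krishnan, ``Lower bound for the communication complexity of the Russian cards problem,'' arXiv:0805.1974, 2008.

\bibitem{dit}
H.~van Ditmarsch, ``The Russian cards problem,'' \emph{Studia Logica}, vol.~75, pp.~31--62, 2003.

\bibitem{best}
H.~van Ditmarsch, D.~Fern\'andez-Duque, V.~Sundararajan, and S.~P. Suresh, ``Who holds the best card? Secure communication of optimal secret bits,'' \emph{Australas. J. Combin.}, vol.~80, pp.~1--29, 2021.

\bibitem{delbook}
H.~van Ditmarsch, W.~van der Hoek, and B.~Kooi, \emph{Dynamic Epistemic Logic}. Springer, 2007.

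\bibitem{three}
H.~van Ditmarsch and F.~Soler-Toscano, ``Three steps,'' in \emph{CLIMA XII}, LNCS 6814. Springer, 2011, pp.~41--57.

\bibitem{sadi}
D.~Fern\'andez-Duque and V.~Goranko, ``Secure aggregation of distributed information: How a team of agents can safely share secrets in front of a spy,'' arXiv:1407.7582, 2014.

\bibitem{fpr}
M.~J. Fischer, M.~S. Paterson, and C.~Rackoff, ``Secret bit transmission using a random deal of cards,'' Yale University, Tech. Rep. YALEU/DCS/TR-792, 1990.

\bibitem{fw96}
M.~J. Fischer and R.~N. Wright, ``Bounds on secret key exchange using a random deal of cards,'' \emph{J. Cryptology}, vol.~9, no.~2, pp.~71--99, 1996.

\bibitem{kn}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge University Press, 1997.

\bibitem{rajsbaum}
S.~Rajsbaum, ``A distributed computing perspective of unconditionally secure information transmission in Russian cards problems,'' arXiv:2009.13644, 2020.

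\bibitem{swanson}
C.~M. Swanson and D.~R. Stinson, ``Combinatorial solutions providing improved security for the generalized Russian cards problem,'' arXiv:1207.1336, 2012.

\bibitem{wolfe}
P.~Wolfe, ``Finding the nearest point in a polytope,'' \emph{Math. Programming}, vol.~11, pp.~128--149, 1976.

\end{thebibliography}
\end{small}

\end{document}
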